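# Optimal Receptive Field for Approximate Stationarity in Nonconvex Image Reconstruction with Local Data Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far learning can improve the $O(\varepsilon^{-3})$ iteration bound of the learnable descent algorithm (LDA) of Chen, Liu, Ye and Zhang. The target is LDA's own test, a gradient of norm $O(\varepsilon)$ for the objective smoothed at level $\varepsilon$. We assume that the objective is a sum of terms on bounded patches and that the smoothed objective has a bounded initial gap. We measure a network by the radius of its receptive field and allow unlimited computation inside it. In the worst case over images of all sizes, the optimal radius is $\Theta(\varepsilon^{-3/2})$. The lower bound holds for denoising, for all learned weights, even with randomization and global comparisons. The upper bound follows from a general result: for any $L$-smooth sum of patch terms with initial gap $\Delta$, a deterministic map of radius $R$ attains squared gradient norm $O(L\Delta/R^2)$. This is the optimal order for convex problems, and it requires no convexity.

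## 1 Introduction

Many networks for image reconstruction are obtained by unrolling an optimization algorithm for a variational model. Each iteration becomes one phase of the network, and the regularizer and step sizes are learned from data. The learnable descent algorithm (LDA) of Chen, Liu, Ye and Zhang [6] is such a network with a complexity guarantee. It minimizes $\phi=f+r$, where $r$ is the $l_{2,1}$ norm of a convolutional feature map, through smooth approximations $\phi_\varepsilon$. Within $O(\varepsilon^{-3})$ phases it passes the test $\|\nabla\phi_\varepsilon(\mathbf x)\|<\sigma\gamma\varepsilon$, where $\sigma$ and $\gamma$ are fixed parameters.

A main reason to learn an algorithm is to reduce the number of phases. It is therefore natural to ask how much the exponent $3$ can be lowered when every component of a phase may be redesigned and trained.

### 1.1 Background on receptive fields

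Oracle lower bounds do not answer this question. They rely on hiding the objective from the algorithm, whereas a trained network has its regularizer built in and only the data are new.

There is, however, a restriction that training does not remove. If each phase consists of a fixed number of convolutions with bounded kernels, then after $K$ phases an output pixel depends only on the data within distance $O(K)$. The radius of this receptive field gives a lower bound on the number of phases, whatever the width, activations and weights.

For nonconvex objectives one might expect the necessary radius to be as large as the iteration count. A change at one pixel can destabilize its neighbor and start a cascade across the image, and such cascades underlie the standard first-order lower bounds [4, 5]. We show that they do not determine the necessary radius.

### 1.2 Our goal and approach

Our goal is to determine the radius needed to pass LDA's test. We consider objectives whose terms depend on patches of bounded size. This includes denoising, inpainting, deblurring with a compact kernel and block compressed sensing. It excludes Fourier sampling.

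Let $\Delta$ bound the initial gap $\phi_\varepsilon(\mathbf x_0)-\inf\phi_\varepsilon$. With the patch size and regularity constants fixed, we prove that the radius needed for $\|\nabla\phi_\varepsilon\|\le\eta$, in the worst case over all image sizes, is
$$\Theta\big(\sqrt{\Delta/\varepsilon}\,/\eta\big).$$
The precise range of parameters is given in Corollary 4.3. For $\eta$ proportional to $\varepsilon$, this is $\Theta(\varepsilon^{-3/2})$. In comparison, unrolling LDA gives radius $O(\varepsilon^{-3})$, and unrolling an accelerated method [3] gives $\tilde O(\varepsilon^{-5/2})$.

The lower bound comes from a denoising example in which the regularizer cancels the curvature of the fidelity term. Most of the work lies in showing that no nonconvex example is worse. We do this in three steps:

(i) We measure progress by the best decrease available along a path, after charging for the motion and for the energy along the way.

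(ii) We confine a path to disjoint windows by stopping each pixel at its own random time. All stopping times have the same distribution, so the first-order error cancels.

(iii) We use these windows to nearly halve the available decrease at each of a sequence of shrinking scales.

The upper bound concerns information. Our algorithm solves nonconvex subproblems globally inside each window, so it gives no bound on width or running time. It shows that an argument based on the receptive field alone cannot prove an exponent above $3/2$.

### 1.3 Notations and organization

An image is a vector $\mathbf x\in\mathbb R^\Omega$, where $\Omega\subset\mathbb Z^2$ is finite. We write $\mathbf x_P$ for its restriction to $P\subset\Omega$ and $\|\cdot\|$ for the Euclidean norm. Distances and diameters in $\mathbb Z^2$ refer to the maximum norm $|\cdot|$. We also write $s\wedge t=\min\{s,t\}$.

Section 2 reviews related work. Section 3 presents the algorithm and proves the upper bound. Section 4 gives the matching example, and Section 5 concludes.

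## 2 Related Work

### 2.1 Complexity of smoothing and first-order methods

LDA [6] combines Nesterov's smoothing [14] with a safeguarded residual update, and a two-block variant appears in [7]. At a fixed smoothing level, the proof of [6, Lemma 3.3] gives $O(L_\varepsilon\Delta/\eta^2)$ iterations, where $L_\varepsilon=O(1/\varepsilon)$. The weak convexity modulus of $\phi_\varepsilon$ does not grow as $\varepsilon\to0$, so the accelerated method of [3] reduces the count to $\tilde O(\varepsilon^{-5/2})$ when $\eta\asymp\varepsilon$. Smoothing is analyzed under a different stationarity measure in [8].

Carmon, Duchi, Hinder and Sidford proved that $\Omega(L\Delta/\eta^2)$ queries are needed for $L$-smooth nonconvex functions [4], and that the convex complexity is $\tilde\Theta(\sqrt{L\Delta}/\eta)$ [5]. Related lower bounds cover weakly convex functions [18] and distributed first-order methods [17]. Our example in Section 4 adapts the convex chain of [5, Section 3], which goes back to Nesterov.

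### 2.2 Locality of networks and distributed algorithms

Our model is the LOCAL model [11] on a grid. Loukas [12] used that model to prove depth lower bounds for graph neural networks. Fanaskov [9] showed that a fixed number of local layers cannot invert discretized elliptic operators uniformly in the mesh. Our lower bound uses the same principle of indistinguishable inputs. For positive definite quadratic problems, overlapping decomposition methods have rates that improve exponentially with the overlap [16].

The work closest to our upper bound is that of Balliu et al. [2] on local potential problems with finitely many labels. Their round complexity is polylogarithmic in the number of nodes and, up to logarithms, quadratic in the ratio of the largest to the smallest improvement. We borrow their idea of preventing cascades by improving regions that are already locally optimal. The continuous setting requires a different localization argument, and our bound is independent of the number of pixels.

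### 2.3 Tools from other areas

Our path functional is a finite-horizon relative of the weighted energy-dissipation functionals used for gradient flows [13]. Slowly varying perturbations with a cancelling first-order cost are familiar from Mermin–Wagner arguments [15]. Lemma 3.5 uses the shifting technique of Baker [1] and of Hochbaum and Maass [10].

## 3 Multiscale Local Descent and Complexity Analysis

We consider the model of [6],
$$\phi(\mathbf x)=f(\mathbf x)+\sum_{i=1}^m\|\mathbf g_i(\mathbf x)\|,\tag{1}$$
under the following assumptions.

- **Assumption 1 (A1)** $f=\sum_i f_i$ is a finite sum, and each $\nabla f_i$ is $L_f$-Lipschitz.
- **Assumption 2 (A2)** Each Jacobian $\nabla\mathbf g_i$ is $L_g$-Lipschitz and has norm at most $M$.
- **Assumption 3 (A3)** $\phi$ is bounded below.
- **Assumption 4 (A4)** Each $f_i$ and each $\mathbf g_i$ depends only on a patch of diameter at most $w$, where $w\ge1$ is an integer. Each pixel lies in at most $\nu$ of these patches.

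**Remarks.** (A1)–(A3) are termwise counterparts of the assumptions in [6], without coercivity. For a convolutional feature map, the constants in (A4) are determined by the depth and kernel size. The data enter through the functions $f_i$.

### 3.1 Smooth Approximation and Local Maps

The smoothed objective is
$$\phi_\varepsilon(\mathbf x)=f(\mathbf x)+\sum_{i=1}^m\max_{\|\mathbf y\|\le1}\Big\{\langle\mathbf g_i(\mathbf x),\mathbf y\rangle-\frac\varepsilon2\|\mathbf y\|^2\Big\}.$$
Our analysis uses only the following structure.

**Definition 3.1.** A *$(w,L)$-energy* is a finite sum $\Phi=\sum_a\psi_a$ that is bounded below and has these properties. Each $\psi_a$ depends only on a nonempty patch $P_a\subset\Omega$ of diameter at most $w$. Each $\nabla\psi_a$ is $\ell_a$-Lipschitz, and $\sum_{a:\,j\in P_a}\ell_a\le L$ for every pixel $j$.

The $i$th smoothed term has gradient $\nabla\mathbf g_i^\top\Pi(\mathbf g_i/\varepsilon)$, where $\Pi$ is the projection onto the unit ball. This gradient is $(L_g+M^2/\varepsilon)$-Lipschitz. Since $\phi_\varepsilon\ge\phi-m\varepsilon/2$, it follows that $\phi_\varepsilon$ is a $(w,L_\varepsilon)$-energy with
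$$L_\varepsilon=\nu\,(L_f+L_g+M^2/\varepsilon).\tag{2}$$

**Definition 3.2.** An input consists of an initial image $\mathbf x_0$ and the terms of the objective, which for (1) are the $f_i$ and $\mathbf g_i$. A map from inputs to images is *$R$-local* if its output at each pixel $j$ is determined by the values of $\mathbf x_0$ within distance $R$ of $j$ and by the terms whose patches come within distance $R$ of $j$. The rule may depend arbitrarily on $j$, on $\Omega$ and on the constants of the problem class.

An *$R$-local map with $Q$ global bits* is a list of $2^Q$ such maps, one of which is chosen by a rule that sees the whole input.

A phase of LDA with learned step sizes makes two global comparisons. One selects a candidate and the other decides whether to reduce $\varepsilon$. Given their outcomes, the phase is $2w$-local. Radii add under composition, so $K$ phases form a $2wK$-local map with $2K$ global bits.

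### 3.2 Proposed Local Algorithm

Fix a $(w,L)$-energy $\Phi$. A *path from $\mathbf x$* is a curve $\mathbf p\in H^1([0,1];\mathbb R^\Omega)$ with $\mathbf p(0)=\mathbf x$. Its decrease, excess and action are
$$D=\Phi(\mathbf x)-\Phi(\mathbf p(1)),\qquad E=\int_0^1\big[\Phi(\mathbf p(s))-\Phi(\mathbf p(1))\big]ds,\qquad A=\int_0^1\|\dot{\mathbf p}\|^2ds.$$
For $T>0$ and $0<\kappa<1$, its score is
$$J_{T,\kappa}(\mathbf p)=D-\kappa E-\frac AT=\Phi(\mathbf x)-(1-\kappa)\Phi(\mathbf p(1))-\kappa\int_0^1\Phi(\mathbf p(s))\,ds-\frac AT.\tag{3}$$
Without the term $\kappa E$, maximizing the score would be a proximal step. That term penalizes paths that cross high barriers, which matters because we will stop paths midway.

We call $\mathbf p$ *settled* if $\Phi(\mathbf p(1))\le\Phi(\mathbf p(s))$ for all $s$. A settled path has $D,E\ge0$. For $U\subset\mathbb Z^2$, let $G^U_{T,\kappa}(\mathbf x)$ be the largest score of a path from $\mathbf x$ that moves only pixels in $U$. We omit $U$ when all pixels may move.

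Given an integer $B>w$, define windows $C_z=z+\{1,\dots,B-w\}^2$ for $z\in\mathbb Z^2$, and set
$$v_z(\mathbf x)=G^{C_z}_{T,\kappa}(\mathbf x),\qquad \Psi(\mathbf x)=B^{-2}\sum_{z}v_z(\mathbf x).\tag{4}$$
Windows that miss $\Omega$ have $v_z=0$. If $|z-z'|\ge B$, then $C_z$ and $C_{z'}$ are at distance greater than $w$.

Let $\mathbf p_z$ be a settled path attaining $v_z(\mathbf x)$, chosen as a function of the subproblem on $C_z$ alone. Such a path exists by Lemma 3.1 below. A *selection* is a set $\mathcal S$ of indices whose windows meet $\Omega$ and whose pairwise distances are at least $B$. It produces the image
$$\mathbf x^{\mathcal S}=\mathbf x+\sum_{z\in\mathcal S}(\mathbf p_z(1)-\mathbf x).$$

Each stage of the algorithm seeks a selection that makes $\Psi(\mathbf x^{\mathcal S})$ small. To keep the search local, it uses $N$ frames. For $0\le l<N$, the frame $F_l$ consists of all $z$ having a coordinate congruent modulo $6BN$ to one of $6Bl+1,\dots,6Bl+2B$. The complement of $F_l$ is a union of squares, which we call *rooms*.

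---

**Algorithm 1.** Multiscale local descent

1. **Input:** a $(w,L)$-energy $\Phi$, an image $\mathbf x_0$ and an integer $K\ge0$. Set $T_0=2^K/L$ and $\kappa_k=0.1\cdot0.9^k$ for $k\ge0$.
2. **for** $k=0,\dots,K-1$ **do**
3. &emsp; Set $\mathbf x=\mathbf x_k$, $T=T_k$, $\kappa=\kappa_k$, $H=w2^{(K-k)/2}$, $B=\lceil56H/\kappa\rceil$ and $N=\lceil36/\kappa\rceil$.
4. &emsp; Compute the paths $\mathbf p_z$ and set $\mathcal S=\emptyset$.
5. &emsp; For $l=0,\dots,N-1$ in turn, replace $\mathcal S$ by a minimizer of $\Psi(\mathbf x^{\mathcal S'})$ over selections with $\mathcal S'\cap F_l=\mathcal S\cap F_l$. Break ties lexicographically within each room.
6. &emsp; Set $\mathbf x_{k+1}=\mathbf x^{\mathcal S}$ and $T_{k+1}=T_k/\big(2(1+\kappa_k)^3\big)$.
7. **end for**
8. **Output:** $\mathbf x_K$.

---

### 3.3 Locality and Complexity Analysis

We begin with the basic properties of the optimal score.

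**Lemma 3.1.** *The following statements hold.*

1. *The value $G^U_{T,\kappa}(\mathbf x)$ is attained by a settled path and lies in $[0,\Phi(\mathbf x)-\inf\Phi]$. It is nondecreasing in $T$ and nonincreasing in $\kappa$.*
2. *The subproblem on $U$ involves only the terms whose patches meet $U$ and the values of $\mathbf x$ within distance $w$ of $U$. Scores and optimal scores are additive over sets at pairwise distance greater than $w$. In particular, $\Psi\le G_{T,\kappa}$.*
3. *If $T\le1/L$ and $\kappa\le1/10$, then $G_{T,\kappa}(\mathbf x)\ge T\|\nabla\Phi(\mathbf x)\|^2/7$.*

*Proof.* 1. The constant path has score zero, and (3) gives $J_{T,\kappa}\le\Phi(\mathbf x)-\inf\Phi-A/T$. A maximizing sequence is therefore bounded in $H^1$. A subsequence converges uniformly and weakly in $H^1$, and its limit is a maximizer.

Now stop this maximizer at a time where $\Phi$ is smallest along it. This increases neither $A$ nor any value $\Phi(\mathbf p(s))$, so by (3) the result is a settled maximizer. Monotonicity follows because $A,E\ge0$ for settled paths.

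2. Terms whose patches miss $U$ are constant along the path and cancel in $D$ and $E$. No patch meets two sets at distance greater than $w$, so changes of $\Phi$ and actions add over such sets. Hence the sum of $v_z$ over any coset of $B\mathbb Z^2$ is at most $G_{T,\kappa}$, and $\Psi$ is the average of these sums.

3. Let $\mathbf d=\nabla\Phi(\mathbf x)$ and $\mathbf p(s)=\mathbf x-sT\mathbf d/4$. Summing the descent inequalities of the terms gives $\Phi(\mathbf p(s))\le\Phi(\mathbf x)-(s/4-1/32)T\|\mathbf d\|^2$. Thus
$$J_{T,\kappa}(\mathbf p)\ge\Big(\frac{1-\kappa/2}{4}-\frac1{32}-\frac1{16}\Big)T\|\mathbf d\|^2\ge\frac T7\|\mathbf d\|^2.\qquad\square$$

The next lemma estimates the energy when each pixel stops at its own time. Its main term is a sum in which each summand involves only one stopping time.

**Lemma 3.2.** *Let $\mathbf p$ be a path from $\mathbf x$, let $t_j\in[0,1]$ for $j\in\Omega$, and set $y_j=p_j(t_j)$. Let $I_a$ be the smallest interval containing $\{t_j:j\in P_a\}$, with length $|I_a|$, and let $W_j(t)=\int_0^t\partial_j\Phi(\mathbf p(s))\,\dot p_j(s)\,ds$. Then*
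$$\Phi(\mathbf y)\le\Phi(\mathbf x)+\sum_jW_j(t_j)+\sum_a\frac{\ell_a}2|I_a|\int_{I_a}\|\dot{\mathbf p}_{P_a}\|^2ds.\tag{5}$$

*Proof.* Let $q_j(s)=p_j(s\wedge t_j)$. By the chain rule,
$$\Phi(\mathbf y)-\Phi(\mathbf x)-\sum_jW_j(t_j)=\sum_a\int_0^1\langle\nabla\psi_a(\mathbf q)-\nabla\psi_a(\mathbf p),\dot{\mathbf q}\rangle\,ds.$$
Fix $a$ and write $I_a=[s_0,s_1]$. The integrand vanishes for $s<s_0$, since $\mathbf q_{P_a}=\mathbf p_{P_a}$ there. It vanishes for $s>s_1$, since $\dot{\mathbf q}_{P_a}=0$ there.

On $I_a$, put $\lambda(s)=\int_{s_0}^s\|\dot{\mathbf p}_{P_a}\|$. Then $\|(\mathbf p-\mathbf q)_{P_a}\|\le\lambda$ and $\|\dot{\mathbf q}_{P_a}\|\le\lambda'$ almost everywhere. The $a$th integral is therefore at most $\ell_a\lambda(s_1)^2/2$, and the Cauchy–Schwarz inequality gives (5). $\square$

We now show that windows of side $O(w\sqrt{LT}/\kappa)$ capture almost all of the optimal score when $LT\ge1$. This is the source of the square root in our bounds.

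**Lemma 3.3.** *Suppose $\kappa\le1/10$, $H\ge w\max\{1,\sqrt{LT}\}$ and $B\ge56H/\kappa$. Then for every $\mathbf x$,*
$$G_{T/(1+\kappa)^2,\;3\kappa/2}(\mathbf x)\le(1+\kappa)\,\Psi(\mathbf x).$$

*Proof.* Let $\mathbf p$ be a settled path attaining the left side, with decrease $D$, excess $E$ and action $A$. Choose a coset $\Lambda$ of $B\mathbb Z^2$ uniformly at random, and let $U=\bigcup_{z\in\Lambda}C_z$. By Lemma 3.1, $\mathbb E\,G^U_{T,\kappa}(\mathbf x)=\Psi(\mathbf x)$.

Let $d_j=\operatorname{dist}(j,\mathbb Z^2\setminus U)$. Its distribution does not depend on $j$. The complement of $U$ consists of horizontal and vertical strips of width $w$ and period $B$, so
$$\delta:=\Pr(d_j\le3H)\le\frac{2(w+6H)}B\le\frac{14H}B\le\frac\kappa4.$$
Take $\xi$ uniform on $[0,1]$ and independent of $\Lambda$, and set
$$u_j=d_j/H-\xi,\qquad t_j=\min\{1,\max\{0,u_j\}\},\qquad q_j(s)=p_j(s\wedge t_j).$$
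The path $\mathbf q$ moves only pixels in $U$ and has action at most $A$. All the $t_j$ have the same distribution, and we let $t$ denote a random variable with that distribution.

We first bound the last sum in (5). For $i,j\in P_a$ we have $|u_i-u_j|\le w/H\le1$, so $|I_a|\le w/H$. Fix $j\in P_a$ and $s\in(0,1)$. If $s\in I_a$, then $|u_j-s|\le w/H$. This forces $d_j\le3H$ and, given $d_j$, confines $\xi$ to an interval of length $2w/H$. Hence $\Pr(s\in I_a)\le2\delta w/H$, and
$$\mathbb E\sum_a\frac{\ell_a}2|I_a|\int_{I_a}\|\dot{\mathbf p}_{P_a}\|^2\le\frac{\delta w^2}{H^2}\sum_a\ell_a\int_0^1\|\dot{\mathbf p}_{P_a}\|^2\le\frac{\delta w^2LA}{H^2}\le\frac{\delta A}T.\tag{6}$$

Next fix $s\in[0,1]$ and apply Lemma 3.2 with the times $s\wedge t_j$. Each resulting interval is a single point or a subset of $I_a$, so (6) still bounds the error. Because the stopping times have a common distribution,
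$$\mathbb E\sum_jW_j(s\wedge t_j)=\mathbb E\sum_jW_j(s\wedge t)=\mathbb E\,\Phi(\mathbf p(s\wedge t))-\Phi(\mathbf x).$$

Put $e(s)=\Phi(\mathbf p(s))-\Phi(\mathbf p(1))\ge0$, so that $e(s\wedge t)\le e(s)+e(t)$. If $d_j>3H$, then $t_j=1$ and $e(t_j)=0$. Given any other value of $d_j$, the distribution of $t_j$ has density at most $1$ on $(0,1)$. Hence $\mathbb E\,e(t)\le\delta\big(e(0)+\int_0^1e\big)=\delta(D+E)$. Combining these estimates gives
$$\mathbb E\,\Phi(\mathbf q(s))\le\Phi(\mathbf p(s))+\delta\,(D+E+A/T)\qquad\text{for all }s\in[0,1].$$
Substituting into (3), we obtain
$$\Psi(\mathbf x)\ge\mathbb E\,J_{T,\kappa}(\mathbf q)\ge\Big(1-\frac\kappa4\Big)D-\frac{5\kappa}4E-\Big(1+\frac\kappa4\Big)\frac AT.$$
Since $D,E,A\ge0$ and $\kappa\le1/10$, multiplying by $1+\kappa$ yields
$$(1+\kappa)\Psi(\mathbf x)\ge D-\tfrac32\kappa E-(1+\kappa)^2A/T,$$
which is the claim. $\square$

The following lemma compares two consecutive moves with one move at about twice the time scale. Define
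$$\Gamma_{T,\kappa}(\mathbf x)=(1+\kappa)\,G_{2(1+\kappa)T,\;2\kappa/(1+\kappa)}(\mathbf x).$$

**Lemma 3.4.** *Every settled path $\mathbf p$ from $\mathbf x$ satisfies*
$$J_{T,\kappa}(\mathbf p)+G_{T,\kappa}(\mathbf p(1))\le\Gamma_{T,\kappa}(\mathbf x).$$
*In particular, $G_{T,\kappa}\le\Gamma_{T,\kappa}$.*

*Proof.* Let $\mathbf p'$ attain $G_{T,\kappa}(\mathbf p(1))$, and mark its quantities by primes. Let $\mathbf c$ traverse $\mathbf p$ and then $\mathbf p'$, each at double speed. Then $\mathbf c$ has decrease $D+D'$, excess $(E+D'+E')/2$ and action $2(A+A')$. Therefore
$$(1+\kappa)\,J_{2(1+\kappa)T,\;2\kappa/(1+\kappa)}(\mathbf c)=J_{T,\kappa}(\mathbf p)+J_{T,\kappa}(\mathbf p')+\kappa D,$$
and $D\ge0$. The last statement follows by taking $\mathbf p$ constant. $\square$

Thus either little decrease is available now, or little remains after we take it. Line 5 of Algorithm 1 makes this choice without global information.

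**Lemma 3.5.** *Lines 4–5 of Algorithm 1 define a $7N^2B$-local map $\mathbf x\mapsto\mathbf x^{\mathcal S}$. Its output satisfies*
$$\Phi(\mathbf x^{\mathcal S})\le\Phi(\mathbf x),\qquad\Psi(\mathbf x^{\mathcal S})\le\frac{1+\kappa}2\,\Gamma_{T,\kappa}(\mathbf x).$$

*Proof.* Write $\Gamma=\Gamma_{T,\kappa}(\mathbf x)$.

*Step 1: a good selection exists.* For any selection $\mathcal S$, run the paths $\mathbf p_z$, $z\in\mathcal S$, simultaneously. By additivity, this gives a settled path from $\mathbf x$ to $\mathbf x^{\mathcal S}$ with score $\sum_{z\in\mathcal S}v_z(\mathbf x)$. Hence $\Phi(\mathbf x^{\mathcal S})\le\Phi(\mathbf x)$, and Lemma 3.4 gives
$$\sum_{z\in\mathcal S}v_z(\mathbf x)+G_{T,\kappa}(\mathbf x^{\mathcal S})\le\Gamma.\tag{7}$$
Some coset of $B\mathbb Z^2$ yields a selection $\mathcal S_1$ with $\sum_{z\in\mathcal S_1}v_z(\mathbf x)\ge\Psi(\mathbf x)$. By (7) and $\Psi\le G_{T,\kappa}$, we have $\Psi(\mathbf x)+\Psi(\mathbf x^{\mathcal S_1})\le\Gamma$. So some $\mathcal S^*\in\{\emptyset,\mathcal S_1\}$ satisfies $\Psi(\mathbf x^{\mathcal S^*})\le\Gamma/2$.

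*Step 2: a bound valid for all selections.* By Lemma 3.1, $v_z(\mathbf x^{\mathcal S})$ depends on $\mathcal S$ only through its elements at distance less than $B$ from $z$. Put $\bar v_z=\max_{\mathcal S}v_z(\mathbf x^{\mathcal S})$.

Let $\Lambda$ be a coset of $3B\mathbb Z^2$. For each $z\in\Lambda$, take a maximizing selection all of whose elements are at distance less than $B$ from $z$. The union $\mathcal S$ of these sets is a selection, and it attains all these maxima at once. By additivity and (7),
$$\sum_{z\in\Lambda}\bar v_z\le G_{T,\kappa}(\mathbf x^{\mathcal S})\le\Gamma.$$
Summing over the $9B^2$ cosets gives $B^{-2}\sum_z\bar v_z\le9\Gamma$.

*Step 3: the search is nearly as good as $\mathcal S^*$.* Each $z$ is at distance less than $2B$ from at most two of the frames, one for each coordinate. Hence some $l$ satisfies
$$B^{-2}\sum_{z:\,\operatorname{dist}(z,F_l)<2B}\bar v_z\le\frac{18\Gamma}N\le\frac{\kappa\Gamma}2.$$
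Let $\mathcal S$ be the selection just before update $l$. The selection
$$\mathcal S'=(\mathcal S\cap F_l)\cup\{z\in\mathcal S^*:\operatorname{dist}(z,F_l)\ge B\}$$
is feasible in that update. Moreover, $v_z(\mathbf x^{\mathcal S'})=v_z(\mathbf x^{\mathcal S^*})$ whenever $\operatorname{dist}(z,F_l)\ge2B$. Since all $v_z$ are nonnegative, $\Psi(\mathbf x^{\mathcal S'})\le(1+\kappa)\Gamma/2$. Later updates cannot increase $\Psi$, because the current selection is always feasible.

*Step 4: the radius.* Distinct rooms are at distance greater than $2B$. No summand $v_z(\mathbf x^{\mathcal S})$ and no separation constraint involves two rooms, so each update splits into one problem per room.

The path $\mathbf p_z$ uses the input within distance $B$ of $z$, and the function $\mathcal S\mapsto v_z(\mathbf x^{\mathcal S})$ uses it within distance $2B$. The problem in a room therefore uses only the input and the previous selection within distance $3B$ of that room. Rooms have diameter less than $6BN$. After $N$ updates and the formation of $\mathbf x^{\mathcal S}$, the radius is at most $N(6N+3)B+2B$. This is at most $7N^2B$, since $N\ge360$. $\square$

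We can now prove the upper bound.

**Theorem 3.6.** *There is an absolute constant $C$ with the following property. For every $w$, $L$, $\Omega$ and $R\ge1$, there is a deterministic $R$-local map, using no global bits, which takes any $(w,L)$-energy $\Phi$ and any $\mathbf x_0$ to an image $\hat{\mathbf x}$ with $\Phi(\hat{\mathbf x})\le\Phi(\mathbf x_0)$ and*
$$\|\nabla\Phi(\hat{\mathbf x})\|^2\le\frac{C\,w^2L\,\big(\Phi(\mathbf x_0)-\inf\Phi\big)}{R^2}.$$
*Under (A1)–(A4), this applies to $\Phi=\phi_\varepsilon$ with $L=L_\varepsilon$.*

*Proof.* Run Algorithm 1, and write $\Delta=\Phi(\mathbf x_0)-\inf\Phi$ and $\Gamma_k=\Gamma_{T_k,\kappa_k}(\mathbf x_k)$. Let $\Psi_k$ be the function (4) at stage $k$. Since $LT_k\le2^{K-k}$, Lemma 3.3 applies at every stage. The parameters also satisfy
$$2(1+\kappa_{k+1})T_{k+1}\le\frac{T_k}{(1+\kappa_k)^2},\qquad\frac{2\kappa_{k+1}}{1+\kappa_{k+1}}\ge\frac{1.8}{1.1}\kappa_k\ge\frac32\kappa_k.$$
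Monotonicity, Lemma 3.3 and Lemma 3.5 give, in this order,
$$\Gamma_{k+1}\le(1+\kappa_k)\,G_{T_k/(1+\kappa_k)^2,\;3\kappa_k/2}(\mathbf x_{k+1})\le(1+\kappa_k)^2\,\Psi_k(\mathbf x_{k+1})\le\frac{(1+\kappa_k)^3}2\,\Gamma_k.$$
We have $\sum_{k\ge0}\kappa_k=1$ and $\Gamma_0\le1.1\Delta$. Hence $\Gamma_K\le1.1e^32^{-K}\Delta$ and $e^{-3}\le LT_K\le1$. By Lemmas 3.1 and 3.4,
$$\|\nabla\Phi(\mathbf x_K)\|^2\le7\Gamma_K/T_K\le3200\,L\Delta\,2^{-K}.\tag{8}$$
Lemma 3.5 also gives $\Phi(\mathbf x_K)\le\Phi(\mathbf x_0)$.

At stage $k$ we have $N\le37/\kappa_k$ and $B\le57H/\kappa_k$. The total radius is therefore at most
$$7\cdot37^2\cdot57\;w\,2^{K/2}\sum_{k\ge0}2^{-k/2}\kappa_k^{-3}=:C_1w\,2^{K/2}.$$
The series converges because $0.9^3>2^{-1/2}$.

If $R\ge C_1w$, take the largest $K$ with $C_1w2^{K/2}\le R$. Otherwise take $K=0$, which returns $\mathbf x_0$. In both cases the map is $R$-local and $2^{-K}\le2C_1^2w^2/R^2$. So (8) proves the theorem with $C=6400\,C_1^2$. $\square$

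We have not optimized $C$, and the value obtained here is far too large for practical use.

## 4 Worst-Case Examples

### 4.1 Network architecture and data

Fix $0<\varepsilon\le1$ and an integer $R\ge1$. The image has $n_1$ rows and $n_2=2R+1$ columns, with zero padding $x_{i,n_2+1}=0$. Let $c$ be the even $C^1$ function with $c(0)=2$ and
$$c'(t)=\begin{cases}-t,&0\le t\le1,\\ t-2,&1\le t\le2,\\ 0,&t\ge2.\end{cases}$$
Note that $1\le c\le2$. We use the denoising fidelity and two convolutional features at each pixel:
$$f(\mathbf x)=\tfrac12\|\mathbf x-\mathbf b\|^2,\qquad\mathbf g_{ij}(\mathbf x)=(x_{i,j+1}-x_{ij},\ \varepsilon),\qquad\tilde{\mathbf g}_{ij}(\mathbf x)=(c(x_{ij}),\ 0).\tag{9}$$
Then $\phi$ is coercive, and (A1)–(A4) hold with $L_f=L_g=w=1$, $M=\sqrt2$ and $\nu=4$. The network depends on $\varepsilon$ only through one bias.

Every feature has norm at least $\varepsilon$. Hence $\phi$ is differentiable, and $\phi_{\varepsilon'}=\phi-m\varepsilon'/2$ for all $0<\varepsilon'\le\varepsilon$. The bounds below therefore apply equally to $\phi$ and to each of these smoothed objectives.

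Put $V(t)=t^2/2+c(t)-2$ and $h(t)=\sqrt{t^2+\varepsilon^2}-\varepsilon$. The function $V$ is convex, nonnegative and zero on $[-1,1]$. Up to a constant, $\phi$ is the sum over the rows of
$$F(\mathbf x)=\sum_{j=1}^{n_2}\big[V(x_j)-b_jx_j+h(x_{j+1}-x_j)\big],\tag{10}$$
where the row index is suppressed. In particular, $\phi$ is convex.

The data encode a sign $\omega_i\in\{-1,1\}$ in the left part of each row:
$$b_{ij}=\begin{cases}\omega_i\beta,&j\le R,\\0,&j>R,\end{cases}\qquad 0<\beta\le\min\Big\{\frac1{8R},\frac1{24\varepsilon R^2}\Big\}.\tag{11}$$

### 4.2 Lower bound on the receptive field

We first show that a nearly stationary row must reproduce its sign at its right end.

**Lemma 4.1.** *Consider one row with sign $\omega$.*

1. *If $\operatorname{sign}(x_{n_2})\ne\omega$, then $\|\nabla F(\mathbf x)\|^2\ge R\beta^2/3$.*
2. *We have $F(\mathbf 0)-\inf F\le3\varepsilon R^3\beta^2$. If $R\ge\varepsilon^{-2/3}$, then also $F(\mathbf b)-\inf F\le4\varepsilon R^3\beta^2$.*

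*Proof.* 1. Let $y_0=0$ and $y_j=h'(x_{j+1}-x_j)$. The components of $\nabla F(\mathbf x)$ are
$$e_j=V'(x_j)-b_j+y_{j-1}-y_j.\tag{12}$$
Suppose $\|\nabla F(\mathbf x)\|^2<R\beta^2/3$. Since $n_2\le3R$, we have $\sum_j|e_j|<R\beta$.

Let $\theta_j=\operatorname{sign}(x_j)$, with $\operatorname{sign}(0)=0$, so that $\theta_{n_2+1}=0$. Because $y_j$ has the sign of $x_{j+1}-x_j$,
$$\sum_j\theta_j(y_{j-1}-y_j)=\sum_jy_j(\theta_{j+1}-\theta_j)\ge0.$$
Multiplying (12) by $\theta_j$ and summing therefore gives $\sum_j|V'(x_j)|\le\sum_j|b_j+e_j|<2R\beta$. Also by (12),
$$y_j=\sum_{k\le j}\big(V'(x_k)-b_k-e_k\big),\tag{13}$$
so $|y_j|<4R\beta\le1/2$. It follows that
$$|x_{j+1}-x_j|=\frac{\varepsilon|y_j|}{\sqrt{1-y_j^2}}\le8\varepsilon R\beta,\qquad|x_j|\le24\varepsilon R^2\beta\le1.$$
Thus $V'(x_j)=0$ for all $j$. Now (13) gives $h'(-x_{n_2})=-\omega R\beta-\sum_ke_k$, which has sign $-\omega$. Hence $\operatorname{sign}(x_{n_2})=\omega$.

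2. Let $d_j=x_{j+1}-x_j$ and $S_j=\sum_{k\le j}b_k$. Then $-\sum_jb_jx_j=\sum_jS_jd_j$ and $|S_j|\le R\beta\le1$. By the Cauchy–Schwarz inequality,
$$h(d_j)+S_jd_j\ge\varepsilon\Big(\sqrt{1-S_j^2}-1\Big)\ge-\varepsilon S_j^2.$$
Since $V\ge0$, we obtain $\inf F\ge-3\varepsilon R^3\beta^2$. Finally, $F(\mathbf 0)=0$ and $F(\mathbf b)=-R\beta^2+h(\beta)\le\beta^2/(2\varepsilon)$. The last quantity is at most $\varepsilon R^3\beta^2$ when $R\ge\varepsilon^{-2/3}$. $\square$

**Theorem 4.2.** *Let $0<\varepsilon\le1$ and $\Delta>0$, and let $R\ge1$, $Q\ge0$ and $n_1$ be integers with*
$$n_1\ge\max\{16Q,\ 16\Delta/(\varepsilon R),\ 144\varepsilon R\Delta\}.$$
*Consider (9) and (11) with $\beta^2=\Delta/(4n_1\varepsilon R^3)$ and independent uniform signs. Start from $\mathbf x_0=\mathbf 0$; if $R\ge\varepsilon^{-2/3}$, the start $\mathbf x_0=\mathbf b$ is also allowed. Then $\phi_\varepsilon(\mathbf x_0)-\inf\phi_\varepsilon\le\Delta$. Moreover, the output $\hat{\mathbf x}$ of any, possibly randomized, $R$-local map with $Q$ global bits satisfies*
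$$\|\nabla\phi_\varepsilon(\hat{\mathbf x})\|^2\ge\frac{\Delta}{48\,\varepsilon R^2}$$
*with probability at least $1-e^{-n_1/16}$.*

*Proof.* The conditions on $n_1$ imply the restriction on $\beta$ in (11). The gap bound follows by summing Lemma 4.1 over the rows.

Condition on the internal randomness of the map. The last column is at distance $R+1$ from the pixels that carry the signs. Each of the $2^Q$ local maps therefore outputs a last column that does not depend on the signs.

By Hoeffding's inequality, a fixed column has the wrong sign in fewer than $n_1/4$ rows with probability at most $e^{-n_1/8}$. Hence, except with probability $2^Qe^{-n_1/8}\le e^{-n_1/16}$, every map in the list has the wrong sign in at least $n_1/4$ rows. On this event, Lemma 4.1 gives
$$\|\nabla\phi_\varepsilon(\hat{\mathbf x})\|^2\ge\frac{n_1R\beta^2}{12}=\frac\Delta{48\,\varepsilon R^2}.\qquad\square$$

The map in Theorem 4.2 may be designed with full knowledge of the regularizer and the data distribution, so the bound holds after any training. Combining the two theorems gives the optimal radius.

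**Corollary 4.3.** *Fix $w\ge1$, $\nu\ge4$, $L_f,L_g\ge1$ and $M\ge\sqrt2$. Let $R^*$ be the smallest integer such that, for every $\Omega$, some deterministic $R^*$-local map attains $\|\nabla\phi_\varepsilon\|\le\eta$ on all inputs satisfying (A1)–(A4) and $\phi_\varepsilon(\mathbf x_0)-\inf\phi_\varepsilon\le\Delta$. If $0<\varepsilon\le1$ and $\rho:=\sqrt{\Delta/\varepsilon}\,/\eta\ge7$, then*
$$\rho/7<R^*\le C'\rho,$$
*where $C'$ depends only on the fixed constants. The lower bound persists with any number of global bits that is independent of the image size.*

*Proof.* The upper bound follows from Theorem 3.6 and (2). For the lower bound, apply Theorem 4.2 with $R=\lfloor\rho/7\rfloor$, for which $\Delta/(48\varepsilon R^2)>\eta^2$. $\square$

With $\Delta$ fixed and $\eta$ proportional to $\varepsilon$, we obtain $R^*=\Theta(\varepsilon^{-3/2})$. In particular, any network whose phases have bounded radius and make boundedly many global comparisons needs $\Omega(\varepsilon^{-3/2})$ phases to pass LDA's test in the worst case.

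As with other dimension-free lower bounds, the image size grows as $\varepsilon\to0$. The quantity held fixed is the initial gap, and the additional term $m\varepsilon_0$ in the constants of [6, Theorem 3.5] is not bounded on these examples. The result concerns the class (A1)–(A4) and makes no claim about the particular networks trained in [6].

### 4.3 Comparison with gradient-driven networks

Call an $R$-local map *passive* if it leaves a pixel unchanged whenever $\nabla\Phi(\mathbf x_0)$ vanishes within distance $R$ of that pixel. Unrolled gradient descent, with or without momentum, is passive when $R$ is $w$ times its number of steps.

A known example shows that passive maps cannot attain Theorem 3.6. Lemmas 2 and 3 of [5] provide a function $\Upsilon\ge0$ with Lipschitz derivative, $\Upsilon'(0)=0$ and $\Upsilon(0)\le10$, such that
$$\Phi(\mathbf x)=\tfrac12(x_1-1)^2+\tfrac12\sum_{j=1}^n(x_{j+1}-x_j)^2+\sum_{j=1}^n\Upsilon(x_j)$$
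satisfies $\|\nabla\Phi(\mathbf x)\|>1/4$ whenever $x_n=x_{n+1}=0$. This is a $(1,L)$-energy for an absolute constant $L$.

At $\mathbf x_0=\mathbf 0$, the gradient is supported on the first pixel and the gap is at most $\Delta=10n+1$. Taking $n=R+2$, a passive map leaves the last two pixels at zero, so its squared gradient norm is $\Omega(\Delta/R)$. Any network that attains the order $\Delta/R^2$ for all such energies must therefore sometimes modify regions in which its input is already stationary.

## 5 Conclusion

For reconstruction objectives built from bounded patches, with a bounded initial gap after smoothing, the worst-case receptive field needed to pass LDA's test has radius $\Theta(\varepsilon^{-3/2})$. Learning therefore cannot lower the exponent $3$ below $3/2$ while the phases keep a bounded radius and make boundedly many global comparisons. A convex example already requires this radius, and nonconvexity increases it by at most a constant factor.

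Our upper bound relies on unlimited computation within each window. It remains open whether networks of polynomial width can attain the same radius.
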